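# Information Collection on Large Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the effort of learning the best tool for each task grows with the number of tools $A$. The performance functions are independent draws from one unit-variance Gaussian process with a Hölder kernel, on a finite or regular compact set of tasks, and are observed with Gaussian noise. We prove that once the budget $N$ exceeds a fixed number of samples per tool, the Bayes optimal opportunity cost equals that of a portfolio of two tools, up to powers of $\log N$ in the budget and in the cost. We also find the exact exponent at linear budgets. For finitely many tasks or a squared exponential kernel, and $N=cA$ with non-integer $c>1$, the optimal cost is $A^{-\min\{1,\,1/g-1\}+o(1)}$, where $g$ is the smallest worst-case posterior variance attainable with $\lfloor c\rfloor$ samples. Finally, we analyze the myopic policies of Pearce and Branke, started from the prior, on finitely many tasks whose correlations are neither $0$ nor $\pm1$. For every $c>1$, REVI and NEVI have cost of exact order $(\log A)^{-1/2}$, whereas the cost of the simplest policy, EVI, decays polynomially.

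*Keywords:* Information Collection, Ranking and Selection, Gaussian Processes, Knowledge Gradient, Algorithm Selection

## 1. Introduction

An experimenter has a portfolio of tools, a set of tasks described by features, and a budget of noisy measurements, each of one tool on one task. The aim is to construct a mapping from tasks to tools with small opportunity cost. Pearce and Branke (2017) modeled each tool by a Gaussian process and proposed three myopic sampling policies, REVI, NEVI and EVI. They drew 3, 5 and 8 tools from a common prior and allowed 100 samples per tool. The opportunity cost of a Latin Hypercube design rose with the size of the portfolio, while that of the sequential policies stayed roughly level. They suggested that sequential sampling scales better with the number of tools.

This raises the question of what an additional tool costs. Each tool is an unknown function, so one might expect the budget to be the number of tools multiplied by the cost of learning a function. We show that under a common Gaussian process prior the two costs are essentially added. Under the assumptions of Section 3, we obtain three results.

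1. *Reduction to two tools.* There is a number $k^*$, independent of the portfolio size and of the desired accuracy, such that with at least $k^*+1$ samples per tool the problem is equivalent to the two-tool problem, up to logarithmic factors. The equivalence holds in both directions.

2. *The exact exponent at linear budgets.* With between $k$ and $k+1$ samples per tool, the only further loss comes from overlooking a good tool. Its exponent is determined by the $k$-point design that minimizes the largest posterior variance. No sequential policy can improve on this exponent.

3. *The myopic policies.* Suppose there are finitely many tasks, with correlations neither $0$ nor $\pm1$, and a fixed $c>1$ samples per tool. Started from the prior, all three myopic policies have vanishing opportunity cost as the portfolio grows, and they eventually beat every non-sequential design. However, the myopically optimal REVI converges only logarithmically, while EVI converges polynomially.

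Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the policies and states the theorems, Section 5 compares the policies, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Related Work

The policies of Pearce and Branke (2017) build on the Knowledge Gradient (Frazier et al., 2008). They prove that REVI is consistent on finitely many tasks, and Ding et al. (2022) prove consistency with continuous covariates. Cakmak et al. (2022) obtain large deviations rates for a related policy. In these results the portfolio is fixed while the budget grows.

For one task and a fixed number of Bernoulli arms, Komiyama et al. (2021) show that the optimal Bayesian opportunity cost has order $1/N$ and arises from near ties between the best two arms. Their procedure first forms a shortlist and then samples it. We use the same idea, but the number of tools may be proportional to the budget, and a comparison is between two functions.

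In large-scale ranking and selection, budgets linear in the number of alternatives are known to suffice for median elimination (Even-Dar et al., 2006), knockout tournaments (Zhong and Hong, 2022) and greedy sampling (Li et al., 2023). These guarantees concern one task and a fixed tolerance or gap. Gong and Sellke (2023) give sharp results for finding one arm near a fixed quantile of a reservoir distribution. Our benchmark is the best tool on every task, and the gap to the runner-up shrinks as the portfolio grows.

Screening before selection is classical (Nelson et al., 2001), and discarding most candidates after a few measurements is the principle of distilled sensing (Haupt et al., 2011). The worst-case variance criterion appears in Sacks et al. (1989). Our analysis of the myopic policies uses the Brownian representation of a normal posterior (Chernoff, 1961) and, like Li et al. (2023), boundary crossing. To the best of our knowledge, the two-sided reduction, the exact exponent and the rates of the myopic policies on large portfolios are new.

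## 3. Problem Definition

The tasks form a compact set $X\subset\mathbb R^D$, weighted by a probability measure $w$. The performance functions $\theta_1,\dots,\theta_A$ are independent centered Gaussian processes with a common kernel $K$. We assume that, for some positive constants $c_0,C_0$ and some $\alpha\in(0,1]$,

$$K(x,x)=1,\qquad 1-K(x,x')\le C_0|x-x'|^{2\alpha},\qquad w(B(x,r))\ge c_0r^D \tag{1}$$

for all $x,x'\in X$ and $0<r\le1$. This covers finite task sets with positive weights, and Matérn or squared exponential kernels on a uniformly weighted cube. We use continuous versions of the processes.

Sampling tool $a$ on task $x$ returns $\theta_a(x)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$. The model is known. A policy takes at most $N$ samples sequentially, possibly with randomization, and returns a mapping $S:X\to\{1,\dots,A\}$. Its expected opportunity cost is

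$$\mathrm{OC}=\mathbb E\int_X\Big(\max_a\theta_a(x)-\theta_{S(x)}(x)\Big)\,w(dx). \tag{2}$$

We call the integrand the loss at $x$. We write $R_A(N)$ for the infimum of (2) over all policies, rounding non-integer budgets down. Constants may depend on $X,w,K$ and $\sigma$, but never on $A$ or $N$.

## 4. Methodologies

We first fix notation and then treat a new policy, the myopic policies and non-sequential designs in turn.

Given the history $\mathcal F^n$ after $n$ samples, the tools remain independent Gaussian processes. Denote their posterior means and variances by $\mu_a(x)$ and $v_a(x)$. The variance depends only on where tool $a$ has been sampled. If it has received $n_a$ samples, then by Lemma A.1

$$v_a(x)\ge\sigma^2/(\sigma^2+n_a). \tag{3}$$

Let $v(x\mid x_1,\dots,x_k)$ be the variance after sampling at $x_1,\dots,x_k$, with repetitions allowed. Define

$$g_k=\min_{x_1,\dots,x_k\in X}\ \max_{x\in X}v(x\mid x_1,\dots,x_k),\qquad e_k=\frac1{g_k}-1,\qquad u=\sqrt{2\log A}.$$

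Repeated sampling on a fine net shows that $g_k\to0$.

### 4.1. Screening and Duelling Policy, SD

The best tool on a task has performance close to $u$. Such an extreme value shows on correlated tasks, so most tools can be dismissed after a few samples. The survivors can then be compared in pairs.

Fix an integer $k\ge1$ and $\rho\in(0,1)$, and suppose $N\ge(k+\rho)A$. Put $\ell=\log N$. Let $X_0\subset X$ be a smallest net of radius $(2\ell^2)^{-2/\alpha}$, and let $\hat x$ denote a nearest net point to $x$. Set $n_0=|X_0|\lceil\ell^4\rceil$, which is at most a power of $\ell$. Fix $k'$ with $g_{k'}\le1/16$.

1. *Screening.* Skip this step if $N\ge2n_0A$. Otherwise, sample every tool on a design attaining $g_k$, and discard it if its observation vector $y$ has Euclidean norm at most $L$. Here $L$ is a constant with $k'\,\mathbb P(\|y\|>L)\le\rho/8$. Sample each remaining tool on a design attaining $g_{k'}$, and discard it if the new observation vector has norm at most $\sigma u/2$.

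2. *Shortlists.* Sample each survivor $\lceil\ell^4\rceil$ times at each net point, and let $\hat\theta_a(x)$ be the sample mean at $\hat x$. Let $T(x)$ contain the survivors whose $\hat\theta_a(x)$ is within $2/\ell$ of the largest.

3. *Duels.* Hold a duel, defined below, between every two tools in $\bigcup_xT(x)$. A duel names a winner on each task.

4. *Mapping.* Let $S(x)$ be a member of $T(x)$ with the most wins at $x$ against other members of $T(x)$.

If no tool survives or the budget runs out, the mapping is arbitrary.

To define a duel, put

$$\bar\theta_{ab}=(\theta_a+\theta_b)/2,\qquad d_{ab}=(\theta_a-\theta_b)/2.$$

These two processes are independent. Simulate an independent copy $\bar\theta'$ of $\bar\theta_{ab}$. The artificial tools $\bar\theta'\pm d_{ab}$ then form a two-tool portfolio with the original prior. From two real samples $Y_a,Y_b$ at $x$, we obtain an exact sample of either artificial tool as

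$$\bar\theta'(x)\pm(Y_a-Y_b)/2+N(0,\sigma^2/2). \tag{4}$$

A duel runs a two-tool policy on this artificial portfolio. The policy has budget $n=\lfloor N/\ell^{C}\rfloor$, for a large constant $C$, and opportunity cost at most $2R_2(n)$. Because of the artificial average, the errors of a duel are independent of $\bar\theta_{ab}$, which governs whether the pair is near the top of the portfolio.

**Theorem 4.1.** *Assume (1), and fix $k\ge1$ and $\rho\in(0,1)$. There is a constant $C$ such that the following hold for all $N\ge C$ and $2\le A\le N$, with $\lambda=(\log N)^C$ and $\Lambda=\exp(C\sqrt{\log N})$.*

*(a) If $N\ge(k+\rho)A$, the SD policy satisfies $\mathrm{OC}\le\Lambda N^{-e_k}+\lambda R_2(N/\lambda)$.*

*(b) In all cases, $R_A(N)\ge R_2(\lambda N)/\lambda$.*

*(c) If $N\le(k+1-\rho)A$, then $R_A(N)\ge N^{-e_k}/\Lambda$.*

Thus both terms in (a) are necessary.

**Corollary 4.2.** *Assume (1).*

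*(i) Let $k^*=\min\{k:g_k<1/2\}$. There is a constant $C$ such that, for all $A\ge2$ and $N\ge\max\{C,(k^*+1)A\}$,*

$$\lambda^{-1}R_2(\lambda N)\ \le\ R_A(N)\ \le\ \lambda R_2(N/\lambda),\qquad\lambda=(\log N)^C.$$

*(ii) If $R_2(n)=n^{-\beta+o(1)}$, then for every non-integer $c>1$,*

$$R_A(cA)=A^{-\min\{\beta,\ e_{\lfloor c\rfloor}\}+o(1)}\qquad(A\to\infty).$$

*This hypothesis holds with $\beta=1$ if $X$ is finite or $K$ is squared exponential.*

Both results are proved in Appendix A.

### 4.2. Myopic Policies, REVI, NEVI and EVI

Let the tasks be $i=1,\dots,M$, with positive weights $w_i$ summing to one. Let $\Sigma_a$ be the posterior covariance matrix of tool $a$. With $Z$ standard normal, define

$$\Delta_{a,i}=\Big|\mu_{a,i}-\max_{b\ne a}\mu_{b,i}\Big|,\qquad h(\Delta,s)=\mathbb E(sZ-\Delta)^+.$$

Each policy of Pearce and Branke (2017) samples the pair $(j,a)$ that maximizes its criterion:

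$$\mathrm{REVI}(j,a)=\sum_iw_i\,h\bigg(\Delta_{a,i},\frac{|\Sigma_{a,ij}|}{\sqrt{v_{a,j}+\sigma^2}}\bigg),$$

$$\mathrm{NEVI}(j,a)=w_j\,h\bigg(\Delta_{a,j},\frac{v_{a,j}}{\sqrt{v_{a,j}+\sigma^2}}\bigg),\qquad \mathrm{EVI}(j,a)=w_j\,h\big(\Delta_{a,j},\sqrt{v_{a,j}}\big).$$

We start these policies from the prior, with no initial design. Ties go to the lowest tool index and then the lowest task index. The final mapping maximizes the posterior mean.

All three policies screen automatically: with high probability they try every tool within $A+o(A)$ samples. They differ in how they treat the leaders. REVI and NEVI measure a gap against the effect of one noisy sample, which is proportional to the posterior variance. They therefore abandon comparisons that are still unresolved. EVI measures the gap against the posterior standard deviation and keeps sampling.

**Theorem 4.3.** *Let $X$ be finite, with $0<|K_{ij}|<1$ for $i\ne j$. Fix $c>1$ and let $N=\lfloor cA\rfloor$. There are constants $C,\gamma>0$ such that, for all large $A$,*

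$$\frac1{C\sqrt{\log A}}\le \mathrm{OC}^{\mathrm{REVI}},\ \mathrm{OC}^{\mathrm{NEVI}}\le\frac C{\sqrt{\log A}},\qquad \mathrm{OC}^{\mathrm{EVI}}\le A^{-\gamma}.$$

The proof is in Appendix B. The correlation condition holds for squared exponential and Matérn kernels on distinct tasks. The case $M=1$ gives the rate of the ordinary Knowledge Gradient policy.

### 4.3. Non-sequential Designs

A non-sequential design fixes all its samples in advance. Using one Latin Hypercube of the same size for each tool is an example.

**Proposition 4.4.** *Fix $c>0$ and let $A\to\infty$. Every non-sequential design with at most $cA$ samples has $\mathrm{OC}\ge(\frac12-o(1))(\log\log A)/u$. If every tool receives at most $c$ samples, then $\mathrm{OC}\ge\big(1-\sqrt{c/(c+\sigma^2)}-o(1)\big)u$.*

The proof is in Appendix A.6.

## 5. Comparison of Policies

Table 1 collects the rates in the setting where all the results apply.

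*Table 1: Opportunity cost as $A\to\infty$, under the assumptions of Theorem 4.3 and with non-integer $c>1$.*

| Policy | Opportunity cost |
|---|---|
| Non-sequential, equal allocation | $\Theta(\sqrt{\log A})$ |
| Any non-sequential design | $\Omega(\log\log A/\sqrt{\log A})$ |
| REVI, NEVI | $\Theta(1/\sqrt{\log A})$ |
| EVI | $O(A^{-\gamma})$ for some $\gamma>0$ |
| SD, and the Bayes optimum | $A^{-\min\{1,e_{\lfloor c\rfloor}\}+o(1)}$ |

The optimal exponent is a step function of the number of samples per tool. For a single task it is $\min\{1,\lfloor c\rfloor/\sigma^2\}$.

The threshold $k^*$ can be moderate. Take the whole unit square as the task set, with the kernel and noise used by Pearce and Branke (2017), namely $K(x,x')=\exp(-|x-x'|^2/0.02)$ and $\sigma^2=0.01$. Every task is within $\sqrt2/18$ of a centered $9\times9$ grid. Conditioning on the nearest grid point alone gives

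$$g_{81}\le1-e^{-200/324}/1.01<0.47.$$

Hence $k^*\le81$, and their budget of 100 samples per tool is above the threshold of Corollary 4.2(i).

These results are asymptotic. They do not conflict with the small advantage of REVI over EVI that was observed with at most eight tools.

## 6. Conclusion and Future Work

Under a common Gaussian process prior, learning the best tool for every task costs a constant number of samples per tool plus, up to logarithmic factors, the cost of comparing two tools. The loss from screening is governed by a classical design criterion. In the setting of Theorem 4.3, the myopic policies scale better than every non-sequential design, but only EVI among them converges polynomially.

We have not determined the exponent at integer $c$ where the step function jumps, the exact exponent of EVI, or the behavior of the myopic policies on large portfolios with a continuum of tasks. Correlated tools and tools with different priors are further open cases.

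## Appendix A. Proofs for Sections 4.1 and 4.3

### A.1. Preliminaries

The constant $C$ may change from line to line. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. We use the hazard bound $\phi(y)/\bar\Phi(y)\le y^++1$. Integration by parts gives

$$A(A-1)\int\phi(y)^2\Phi(y)^{A-2}\,dy=\mathbb E\max_a\theta_a(x)\le u. \tag{5}$$

A quantity is *negligible* if it is $O(N^{-p})$ for every $p$, uniformly in $2\le A\le N$. By Cauchy–Schwarz, an event of negligible probability contributes negligibly to (2). We regard the observations for every stage, tool and duel as generated in advance, whether or not they are used.

**Lemma A.1.** *Inequality (3) holds, and $R_2(n)\ge\sigma^2/(4\sqrt\pi(\sigma^2+n))$.*

*Proof.* Fix $x$ and reveal the residual $\theta_1-\theta_1(x)K(x,\cdot)$, which is independent of $\theta_1(x)$. A sample at $x'$ then amounts to $K(x,x')\theta_1(x)+N(0,\sigma^2)$. Since $|K|\le1$, it can be simulated from a sample at $x$ by scaling and adding noise. So $n$ samples are no more informative than $n$ samples at $x$, which leave variance $v=\sigma^2/(\sigma^2+n)$. Applied to each fixed design, this proves (3).

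If $\theta_2$ is revealed as well, the expected loss at $x$ is still at least $(\sqrt2-\sqrt{2-v})/\sqrt{2\pi}\ge v/(4\sqrt\pi)$. ∎

**Lemma A.2.** *Outside a negligible event:*

*(i) for all $a$ and $x$, we have $|\theta_a(x)|\le\ell$, $|\theta_a(x)-\theta_a(\hat x)|\le1/(2\ell)$ and $|\hat\theta_a(x)-\theta_a(x)|\le1/\ell$;*

*(ii) at most $\ell^C$ tools come within $4/\ell$ of the best performance on some task.*

*Proof.* By (1), Kolmogorov's criterion and Fernique's theorem, the $\alpha/2$-Hölder norm of $\theta_a$ exceeds $\ell$ with probability at most $Ce^{-\ell^2/C}$. The same bound applies to an average of $\lceil\ell^4\rceil$ noise terms exceeding $1/(2\ell)$ in absolute value. A union bound gives (i).

For (ii), it is then enough to count the tools within $5/\ell$ of the best at each net point. Put $m=\lceil\ell^2\rceil$ and assume $A>m$. Condition on the $(m+1)$th largest value being $y\le\ell$. The $m$ larger values are independent standard normals conditioned to exceed $y$. By the hazard bound, each exceeds $y+5/\ell$ with probability at least $e^{-6}$. If any of them does, at most $m$ tools are within $5/\ell$ of the best. The failure probability $(1-e^{-6})^m$ is negligible. ∎

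Define

$$E_{ab}(x,\delta)=\Big\{\bar\theta_{ab}(x)\ge\max_{j\ne a,b}\theta_j(x)-\delta\Big\},$$

where an empty maximum is $-\infty$. Its probability $p(\delta)$ does not depend on $a$, $b$ or $x$.

**Lemma A.3.** $\binom A2^{-1}\le p(0)\le p(4/\ell)\le C\sqrt\ell/A^2$.

*Proof.* The best two tools satisfy $E_{ab}(x,0)$, which gives the first inequality. The density of $\bar\theta_{ab}(x)$ is $2\sqrt\pi\,\phi^2$, so

$$p(\delta)=2\sqrt\pi\int\phi(y-\delta)^2\Phi(y)^{A-2}\,dy.$$

For $\delta=4/\ell$ and $y\le\ell$, we have $\phi(y-\delta)^2\le e^8\phi(y)^2$. The range $y>\ell$ is negligible. Now apply (5). ∎

### A.2. Proof of Theorem 4.1(a)

*Budget.* Without screening, Step 2 uses at most $N/2$ samples. With screening, $A>N/(2n_0)$, so $u$ has order $\sqrt\ell$.

By a binomial Chernoff bound, the second screening round uses at most $\rho A/4$ samples outside a negligible event. A tool passes the second test with probability $O(A^{-\gamma})$ for some $\gamma\in(0,1)$. Thus, outside a negligible event, Step 2 uses at most $n_0A^{1-\gamma/2}\le\rho A/4$ samples.

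In both cases a fixed positive fraction of $N$ remains for the duels.

*Screening errors.* Suppose screening takes place. At a net point, the best performance is below $u-\frac12$ with probability at most

$$\exp\big(-A\bar\Phi(u-\tfrac12)\big)\le\exp\big(-e^{u/2}/(Cu)\big),$$

which is negligible. By Lemma A.2(i), we may therefore assume that every tool that is best somewhere has performance at least $u-1$ at a net point.

The posterior mean given an observation vector $y$ is at most $\|y\|/\sigma$ in absolute value. This follows from Cauchy–Schwarz, since the covariance matrix of $y$ is at least $\sigma^2I$ and the explained variance is at most one. The probability that some tool fails the first test and yet reaches $u-1$ on the net is therefore at most

$$A|X_0|\exp\Big(-\frac{(u-1-L/\sigma)^2}{2g_k}\Big)\le N^{-e_k}e^{C\sqrt\ell}.$$

For the second test, condition on the second observation vector alone. The corresponding bound is $A|X_0|\exp(-8(u/2-1)^2)=O(N^{-2})$.

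The loss is at most $2\ell$ under Lemma A.2(i). Screening errors thus contribute at most $\Lambda N^{-e_k}+o(1/N)$.

*Duels.* Suppose Lemma A.2 holds and no tool that is best somewhere has been discarded. Then $T(x)$ contains the best tool at $x$, and all its members are within $4/\ell$ of the best. There are at most $\ell^C$ duels, so they fit in the remaining budget if the exponent in the definition of $n$ is large enough.

Let $\mathcal L_{ab}(x)$ equal $|\theta_a(x)-\theta_b(x)|$ if the duel between $a$ and $b$ names the wrong winner at $x$, and zero otherwise. In a tournament, a player with the most wins beats each other player either directly or through one intermediary (Landau, 1953). Following such a path from $S(x)$ to the best tool gives

$$\max_a\theta_a(x)-\theta_{S(x)}(x)\le\sum_{a<b}\mathcal L_{ab}(x)\,\mathbf 1_{E_{ab}(x,4/\ell)}.$$

The variable $\mathcal L_{ab}(x)$ depends only on $d_{ab}$ and the duel's own randomness. It is therefore independent of $E_{ab}(x,4/\ell)$. The expected integral of the right side is at most

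$$\binom A2p(4/\ell)\cdot2R_2(n)\le C\sqrt\ell\,R_2(n).$$

By Lemma A.1, this also absorbs the terms that are $o(1/N)$. ∎

### A.3. Proof of Theorem 4.1(b)

Let $\Pi$ be any policy for $A$ tools with budget $N$. By permuting the labels at random, we may assume that it treats the tools symmetrically. We use it to build a policy for two tools with half-difference $d$.

An *environment* is a simulated draw of $(\bar\theta_{12},\theta_3,\dots,\theta_A)$. It *covers* the set $\Gamma$ of tasks $x$ for which $E_{12}(x,0)$ holds. Let $q_0=\mathbb P(\Gamma\ne\emptyset)$. Under Lemma A.2(i), $x\in\Gamma$ implies $E_{12}(\hat x,1/\ell)$. Lemma A.3 and a union bound over the net give

$$\binom A2^{-1}\le q_0\le\ell^C/A^2.$$

Hence $\mathbb P(x\in\Gamma\mid\Gamma\ne\emptyset)\ge\ell^{-C}$ for every $x$.

Draw $m=\lceil\ell^{C+2}\rceil$ independent environments conditioned on $\Gamma\ne\emptyset$. A given task is left uncovered with probability at most $e^{-\ell^2}$. In each environment, run $\Pi$ on the portfolio

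$$(\bar\theta_{12}+d,\ \bar\theta_{12}-d,\ \theta_3,\dots,\theta_A),$$

sampling the first two tools as in (4). Also apply Step 2 of SD to the two real tools, to obtain an estimate $\hat d$ that is uniformly within $1/\ell$ of $d$ outside a negligible event. In total this uses at most $N'=2mN+2n_0$ real samples.

If $|\hat d(x)|>1/\ell$, decide by the sign of $\hat d(x)$. Otherwise, take the first environment that covers $x$. Choose tool 1 if $\Pi$ chose tool 1 there, and tool 2 if it did not. Uncovered tasks are decided arbitrarily.

In the original $A$-tool problem, let $F_{ab}(x)$ be the event that $E_{ab}(x,0)$ holds, $|\theta_a(x)-\theta_b(x)|\le4/\ell$, and $\Pi$ does not choose the better of $a$ and $b$ at $x$. Outside negligible events, a wrong two-tool decision implies $F_{12}(x)$ in one of the $m$ runs. Up to a negligible term, the expected two-tool loss at $x$ is therefore at most

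$$\frac m{q_0}\,\mathbb E\big[|\theta_1(x)-\theta_2(x)|\mathbf 1_{F_{12}(x)}\big]\le m\,\mathbb E\sum_{a<b}|\theta_a(x)-\theta_b(x)|\mathbf 1_{F_{ab}(x)},$$

where we used symmetry and the lower bound on $q_0$.

On $F_{ab}(x)$, the better of the pair is best overall, and the chosen tool has performance at most $\bar\theta_{ab}(x)$. Each summand is thus at most twice the loss of $\Pi$ at $x$. By Lemma A.2(ii), at most $\ell^C$ summands are nonzero outside a negligible event.

Integrating over $x$ gives $R_2(N')\le\ell^C\,\mathrm{OC}^\Pi$ plus a negligible term. By Lemma A.1, that term is at most $R_2(N')/2$ for large $N$. Taking the infimum over $\Pi$ proves (b). ∎

### A.4. Proof of Theorem 4.1(c)

Here $A\le N\le(k+1)A$. Put $f=\rho/(4(k+1))$. Under any policy, at least $4fA$ tools receive at most $k$ samples.

Call a tool *ordinary* if $\|\theta_a\|_\infty$ plus the largest absolute value of its first $k$ noise terms is at most $L'$. Choose the constant $L'$ so that this fails with probability at most $f$. By Markov's inequality, at most $2fA$ tools are not ordinary with probability at least $1/2$.

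Let $J$ be the $\mathcal F^N$-measurable set of tools that have at most $k$ observations, all bounded by $L'$ in absolute value. We have shown that $\mathbb P(|J|\ge2fA)\ge1/2$. Every $a\in J$ satisfies $\|\mu_a\|_\infty\le C$.

Let $V=\max_a\sup_x\theta_a(x)$. Lemma A.2(i) and a union bound over the net give $\mathbb P(V>u+1)\le\ell^Ce^{-u/2}$, and hence $\mathbb E(V-u-1)^+\to0$. All posterior means are at most $\mathbb E[V\mid\mathcal F^N]$. So with probability at least $1/3$, both $|J|\ge2fA$ and all posterior means are at most $u+2$. Condition on such a history.

Each $a\in J$ has a task $x_a$ with $v_a(x_a)\ge g_k$. Conditioning does not increase the variance of an increment, so (1) gives

$$\big|\sqrt{v_a(x)}-\sqrt{v_a(x_a)}\big|\le C|x-x_a|^\alpha.$$

Thus $\sqrt{v_a}\ge\sqrt{g_k}-1/u$ on a ball $B_a$ of weight at least $u^{-C}$. For $x\in B_a$,

$$\mathbb P(\theta_a(x)\ge u+3\mid\mathcal F^N)\ge\bar\Phi\big(u/\sqrt{g_k}+C\big)\ge A^{-1/g_k}e^{-Cu}=:p_1,$$

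and $Ap_1\le1$.

Let $\nu(x)$ count the balls that contain $x$. By posterior independence and Jensen's inequality, the conditional expected loss at $x$ is at least

$$\mathbb E\Big[\Big(\max_{a\ne S(x)}\theta_a(x)-\mu_{S(x)}(x)\Big)^+\,\Big|\,\mathcal F^N\Big]\ge1-(1-p_1)^{(\nu(x)-1)^+}\ge\frac{(\nu(x)-1)p_1}2.$$

Since $\int\nu\,dw\ge2fAu^{-C}$, we obtain $\mathrm{OC}\ge A^{-e_k}e^{-Cu}$. ∎

### A.5. Proof of Corollary 4.2

For (i), $e_{k^*}>1$, so $\Lambda N^{-e_{k^*}}=o(1/N)$. Apply Theorem 4.1(a), (b) and Lemma A.1. The formula in (ii) follows from all three parts of the theorem with $k=\lfloor c\rfloor$.

It remains to verify $\beta=1$. Sampling two tools on the same design gives expected loss $(1-\sqrt{1-v(x)})/\sqrt\pi$ at $x$. Hence $R_2(2n)\le g_n$. If $X$ has $M$ elements, then $g_n\le\sigma^2/\lfloor n/M\rfloor$.

For the squared exponential kernel, Srinivas et al. (2010, Theorem 5) show that $\log\det(I+\sigma^{-2}K_n)=O((\log n)^{D+1})$, uniformly over kernel matrices $K_n$ of $n$ points in a fixed box. If each point is chosen to have maximal current variance, the chain rule shows that this log determinant is at least $n\log(1+g_n/\sigma^2)$. So $g_n\le n^{-1+o(1)}$. In both cases Lemma A.1 gives the matching lower bound. ∎

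### A.6. Proof of Proposition 4.4

We use the classical expansion $\mathbb E\max_a\theta_a(x)=u-(\frac12+o(1))(\log\log A)/u$ (Cramér, 1946, §28.6). For a fixed design, $\mu_a(x)$ is centered normal with variance $1-v_a(x)$.

If all $n_a\le c$, then (3) gives $\mathbb E\max_a\mu_a(x)\le u\sqrt{c/(c+\sigma^2)}$, which proves the second claim. In general,

$$\mathbb E\max_a\mu_a(x)\le\frac1u\log\sum_a\mathbb Ee^{u\mu_a(x)}=u+\frac1u\log\Big(\frac1A\sum_aA^{-v_a(x)}\Big).$$

Put $m=\log A/(\log\log A)^2$. At most a fraction $c/m$ of the tools have $n_a>m$. For the others, (3) gives $A^{-v_a(x)}=o(1/m)$. The right side is therefore at most $u-(1-o(1))(\log\log A)/u$, which proves the first claim. ∎

## Appendix B. Proof of Theorem 4.3

### B.1. Preliminaries

Constants may now also depend on $c$. An event is *likely* if it fails with probability $O(A^{-\gamma})$ for some $\gamma>0$. By Cauchy–Schwarz, its complement contributes $O(uA^{-\gamma/2})$ to the opportunity cost.

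By a union bound, it is likely that

$$|\theta_{a,i}|\le2u,\qquad|\mu_{a,i}-\theta_{a,i}|\le2u\sqrt{v_{a,i}}\qquad\text{for all $a,i$ and all times up to $N$.} \tag{6}$$

A tool is *fresh* if it has not been sampled. Fresh tools are first sampled in index order. Every other tool has all its variances at most

$$\bar v=1-\min_{i,j}K_{ij}^2/(1+\sigma^2)<1.$$

Set $\kappa=\sigma^2$ for REVI and NEVI, and $\kappa=0$ for EVI. Define

$$s(v)=\frac v{\sqrt{v+\kappa}},\qquad Q=\max_{a,i}h\big(\Delta_{a,i},s(v_{a,i})\big),\qquad m_i=\max_a\mu_{a,i},\qquad w_*=\min_iw_i.$$

The ratio $h(\Delta,s)/s$ is a decreasing function of $z=\Delta/s$, and

$$\frac{e^{-z^2/2}}{C(1+z^2)}\le\frac{h(\Delta,s)}s\le e^{-z^2/2}. \tag{7}$$

Whenever the policy chooses $(j,a)$, there is a task $i$ with

$$h(\Delta_{a,i},s_*)\ge w_*Q,\qquad s_*=\sqrt{\frac{v_{a,i}\,v_{a,j}}{v_{a,j}+\kappa}}. \tag{8}$$

For NEVI and EVI, take $i=j$. For REVI, the maximal criterion is at least $w_*Q$. Take the task with the largest value of $h$ in that weighted average, and use $|\Sigma_{a,ij}|\le\sqrt{v_{a,i}v_{a,j}}$.

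**Lemma B.1.** *Fix a task $i$. On an enlarged probability space, there are independent standard Brownian motions $W_1,\dots,W_A$, independent of $(\theta_{a,i})_a$, such that at every step*

$$\mu_{a,i}=\theta_{a,i}+v_{a,i}\big(W_a(t_a)-\theta_{a,i}\big),\qquad t_a=1/v_{a,i}-1. \tag{9}$$

*Proof.* Given $\mathcal F^n$ and $(\theta_{b,i})_b$, the next observation, of tool $a$ say, has the form $f_0+f_1\theta_{a,i}+f_2Z$. Here $f_0,f_1$ and $f_2>0$ are $\mathcal F^n$-measurable, and $Z$ is an independent standard normal.

By Bayes' rule, $1/v_{a,i}$ increases by $(f_1/f_2)^2$, and $\mu_{a,i}/v_{a,i}$ increases by $(f_1/f_2)^2\theta_{a,i}+(f_1/f_2)Z$. We may generate $(f_1/f_2)Z$ as the next unused increment of $W_a$, because its length is determined by the past. If $f_1=0$, draw $Z$ separately. Summing the increments gives (9). ∎

We will use the formula $\mathbb P(\exists t:W(t)\ge y+y't)=e^{-2yy'}$ for $y,y'>0$.

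**Lemma B.2.** *There is a constant $C_1$ with the following property. Suppose (6) holds, and $(j,a)$ is chosen after having been sampled $L\ge1$ times. Then there are a task $i$ and a tool $b\ne a$ with*

$$v_{a,i},\,v_{b,i}\le C_1/L,\qquad|\theta_{a,i}-m_i|,\,|\theta_{b,i}-m_i|\le C_1u/\sqrt L.$$

*For REVI and NEVI, also $|\mu_{a,i}-\mu_{b,i}|\le C_1u/L$.*

*Proof.* Some tool has at most $c$ samples, and all gaps $\Delta$ are at most $8u$. So $Q\ge e^{-Cu^2}$ by (3) and (7). For the task $i$ in (8), it follows that $\Delta_{a,i}\le Cus_*$.

Let $b$ maximize $\mu_{b,i}$ over $b\ne a$. Then one of $a,b$ attains $m_i$, and $\Delta_{b,i}\le\Delta_{a,i}=|\mu_{a,i}-\mu_{b,i}|$. For $v\in\{v_{a,i},v_{b,i}\}$,

$$h(\Delta_{a,i},s(v))\le Q\le h(\Delta_{a,i},s_*)/w_*.$$

Since $h(\Delta,s)/s$ increases with $s$, this gives $s(v)\le s_*/w_*$.

For EVI, $i=j$, so both variances are at most $Cv_{a,j}$, and $s_*=\sqrt{v_{a,j}}$. For the other policies we get $v\le C\sqrt{v_{a,i}v_{a,j}}$. Taking $v=v_{a,i}$ first shows that both variances, and $s_*$, are at most $Cv_{a,j}$. The claims follow from $v_{a,j}\le\sigma^2/L$ and (6). ∎

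### B.2. The Myopic Policies Screen the Portfolio

**Lemma B.3.** *Fix $r\in(0,1]$ and $\zeta\in(0,\sqrt r)$. It is likely that, from the moment tool $\lceil A^r\rceil$ is first chosen, $m_i\ge(\sqrt r-\zeta)u$ for all $i$.*

*Proof.* Put $y=(\sqrt r-\zeta/3)u$ and fix a task $i$. The events

$$\theta_{b,i}\ge y,\qquad W_b(t)\ge-(1+t)\text{ for all }t$$

are independent over $b$, each with probability $A^{-(\sqrt r-\zeta/3)^2+o(1)}$. It is therefore likely that at least two tools $b<\lceil A^r\rceil$ satisfy them. By (9), these tools always have

$$\mu_{b,i}\ge(1-v_{b,i})y-1. \tag{10}$$

Assume that every task has two such tools.

At the moment tool $\lceil A^r\rceil$ is first chosen, let $m=\min_im_i$, attained at task $i$. Suppose $m\le y-\zeta u/3$. Of the two tools for task $i$, take one, $b$, that is not the unique leader, and put $v=v_{b,i}\le\bar v$. For large $A$, (10) and $\mu_{b,i}\le m$ give

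$$v\ge\zeta/4,\qquad m\ge(1-\bar v)y-1,\qquad\Delta_{b,i}=m-\mu_{b,i}\le vm.$$

By (7), $Q\ge e^{-(\bar v+\kappa)m^2/2}/(Cu^2)$. But a fresh tool has been chosen, so (8) gives $Q\le Ce^{-(1+\kappa)m^2/2}$. Since $m\ge u/C$, this is impossible for large $A$.

Hence all $m_i$ exceed $(\sqrt r-2\zeta/3)u$ at this stopping time. Afterwards, the posterior mean of each current leader is a martingale with conditionally Gaussian increments of total variance at most one. The probability that it ever falls by $\zeta u/3$ is at most $e^{-\zeta^2u^2/18}$. ∎

Fix $\delta\in(0,1/3)$ so small that $(1-\delta)s(1)/s(\bar v)\ge1+3\delta$. Set

$$\eta=\exp\big(-(1+\delta)^2(1+\kappa)u^2/2\big),$$

and let $\tau$ be the first time at which $Q<\eta$, capped at $N$.

**Lemma B.4.** *It is likely that $\tau\le A+o(A)$. In particular, it is likely that $Q<\eta$ at time $\tau$.*

*Proof.* We first show that only $o(A)$ tools are sampled twice before $\tau$. Call a tool *quiet* if its first observation is at most $\delta u/20$ in absolute value. Its posterior means after that observation obey the same bound. By Markov's inequality, it is likely that only $o(A)$ tools are not quiet.

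Suppose a quiet tool is chosen for its second sample before $\tau$, and after tool $\lceil A^{1/100}\rceil$ has been sampled. By Lemma B.3, we may assume $m=\min_im_i\ge u/20$. In (8) we then have $\Delta_{a,i}\ge(1-\delta)m$ and $s_*\le s(\bar v)$. Therefore

$$Q\le C\exp\big(-(1+3\delta)^2(1+\kappa)m^2/2\big).$$

If a fresh tool remains, this contradicts $Q\ge h(m,s(1))$ and (7). If none remains, Lemma B.3 with $r=1$ gives $m\ge(1-\delta)u$. Then $Q<\eta$, which is again a contradiction. This proves the first assertion.

We next bound the number of heavily repeated samples. Put $p=1/100$. For $r\in\{p,2p,\dots,1-p\}$, let $H_{r,i}$ be the set of tools $a\le\lceil A^{r+p}\rceil$ with $\theta_{a,i}\ge(\sqrt r-p)u$. Let $H_{0,i}$ consist of the first $\lceil A^p\rceil$ tools.

Each of these sets has expected size $O(A^{3p})$. The expected number of pairs in it whose values $\theta_{a,i}$ differ by at most $A^{-7p}$ is $O(A^{6p-7p})$. So it is likely that every set has at most $A^{4p}$ members and contains no such pair.

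Suppose $(j,a)$ is chosen after $L\ge L_0$ previous samples, where $L_0$ is a large constant. Choose $r$ so that the number of tools sampled so far lies between $\lceil A^r\rceil$ and $\lceil A^{r+p}\rceil$. Take $i$ and $b$ from Lemma B.2. Neither $a$ nor $b$ is fresh. Both belong to $H_{r,i}$, by Lemma B.3 with $\zeta=p/2$ when $r>0$, and by definition when $r=0$. Their separation forces $L\le Cu^2A^{14p}$. There are thus $O(u^2A^{18p})=o(A)$ steps of this kind.

Apart from these steps, each tool that is sampled twice receives at most $ML_0$ samples. Hence $\tau\le A+o(A)<N$. ∎

Suppose $Q<\eta$. By (7), each $z_{a,i}=\Delta_{a,i}/s(v_{a,i})$ satisfies

$$e^{-z_{a,i}^2/2}\le Cu^2\eta/s(v_{a,i}). \tag{11}$$

Indeed, this is immediate if $z_{a,i}$ exceeds a large multiple of $u$, and otherwise $1+z_{a,i}^2\le Cu^2$.

The mapping at time $N$ is Bayes optimal given the data, so its opportunity cost is no larger than that of the mapping at time $\tau$. For the upper bounds, we may therefore fix a task, drop its index, and work at time $\tau$ under (11).

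### B.3. Upper Bound for EVI

Let $b$ be the leader. Since $\Delta_b\le\Delta_a=\mu_b-\mu_a$ for all $a\ne b$, the leader can be wrong only if $\theta_b\le\mu_b-\frac\delta2\Delta_b$, or $\theta_a\ge\mu_a+(1-\frac\delta2)\Delta_a$ for some $a\ne b$. By (3) and (11), the posterior probability of this is at most

$$\big(Cu^2\eta\sqrt{1+N}\big)^{\delta^2/4}+\sum_a\big(Cu^2\eta\sqrt{1+n_a}\big)^{(1-\delta/2)^2}.$$

Here $\eta=A^{-(1+\delta)^2}$, $\sum_a(1+n_a)=O(A)$ and $(1+\delta)(1-\delta/2)>1$. Both terms are polynomially small. It is thus likely that the selection is correct, which proves the bound for EVI. ∎

### B.4. Upper Bound for REVI and NEVI

We claim that $\Delta_a\ge(1+\delta/2)uv_a$ for all $a$. Equivalently,

$$z_a^2\ge(1+\delta/2)^2(v_a+\sigma^2)u^2.$$

By (11),

$$z_a^2\ge(1+\delta)^2(1+\sigma^2)u^2-2\log(1/v_a)-O(\log u).$$

This proves the claim if $v_a\ge\delta$. If $v_a<\delta$, then (3) gives $2\log(1/v_a)\le u^2+C$. So $z_a^2\ge((1+\delta)^2\sigma^2+2\delta)u^2$, which also suffices.

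Now let $a$ be the best tool and $b$ the leader, and suppose $G=\theta_a-\theta_b>0$. It is likely that $\theta_a\ge0.9u$ and that all performances are at most $(1+\delta/4)u$ in absolute value. Substituting (9) into $\mu_b-\mu_a\ge(1+\delta/2)uv_a$ gives

$$v_b\big(W_b(t_b)-\theta_b\big)+v_a\big(-W_a(t_a)-\delta u/4\big)\ge G.$$

Since $v=1/(1+t)$, one of the following holds for some $t\ge0$:

$$-W_a(t)\ge\frac{\delta u}4+\frac G4t,\qquad\text{or}\qquad W_b(t)\ge\theta_a-\frac G4+\frac{3G}4t.$$

The probability that the first alternative holds with $G\ge g$ is at most $e^{-\delta ug/8}$. It contributes at most $8/(\delta u)$ to the expected loss.

For the second alternative, we sum over all possible ordered pairs $(a,b)$. Given $\theta_a=y$ and $G=g$ in the likely range, we have $y>g/4$, and the crossing probability is $\exp(-\frac32g(y-g/4))$. Multiplying by the density $\phi(y-g)=\phi(y)e^{gy-g^2/2}$ gives at most $\phi(y)e^{-0.45ug}$. By (5), the contribution to the expected loss is at most

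$$A(A-1)\int\phi(y)^2\Phi(y)^{A-2}\,dy\ \int_0^\infty ge^{-0.45ug}\,dg\le\frac Cu.\qquad∎$$

### B.5. Lower Bound for REVI and NEVI

We work on task 1, drop its index, and now follow the policy up to time $N$. We show that with probability bounded away from zero, the best two tools are close and the best tool receives too few samples to separate them.

Enlarge $C_1$ so that $C_1\ge1+\sigma^2$. Put

$$L=\lceil25C_1^2u^2\rceil,\qquad\varepsilon=L^{-1/2},\qquad t_-=\frac L{2C_1},\qquad t_+=\frac{ML}{\sigma^2},\qquad U_b=\sup_{t\ge t_-}\frac{|W_b(t)|}t.$$

By scaling and time inversion, $U_b/\varepsilon$ has the law of $\sup_{t\le2C_1}|W(t)|$.

Define $y$ by $\bar\Phi(y)=1/A$, so that $y\sim u$. For $a\ne a'$, let $\mathcal E_{aa'}$ be the event that:

- $\theta_a\in[y,y+\varepsilon]$, $\theta_a-\theta_{a'}\in[\varepsilon,2\varepsilon]$ and $U_{a'}\le\varepsilon$;
- $W_a(t)\ge4\varepsilon t$ on $[t_-,t_+]$, and $|W_a(t)|\le C_2\sqrt L$ on $[0,t_+]$;
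- $\theta_b+U_b\le y-2\varepsilon$ for all $b\ne a,a'$.

The three conditions are independent. The first has probability at least $1/(CA^2)$, because $\phi(y)\ge y/A$ and $\varepsilon$ has order $1/u$. By scaling, the second has a fixed positive probability when the constant $C_2$ is large enough. For the third, the hazard bound gives

$$\mathbb P(\theta_b+U_b>y-2\varepsilon)\le A^{-1}\,\mathbb Ee^{(y+1)(2\varepsilon+U_b)}\le C/A.$$

The events $\mathcal E_{aa'}$ are disjoint up to null sets, so their union has probability at least $1/C$.

Let $a$ be the best tool on task 1. If $M>1$, put $\varrho=\max_{i\ne1}|K_{1i}|<1$. With probability $1-o(1)$, (6) holds and, for every $i\ne1$,

$$\theta_{a,i}\le(\varrho+o(1))u,\qquad m_i\ge\tfrac{1+\varrho}2u\ \text{ once $a$ has been sampled.} \tag{12}$$

The first bound follows by regressing $\theta_{a,i}$ on $\theta_{a,1}$. The second follows from Lemma B.3 with $r<1$ close to one, since the index $a$ is uniformly distributed.

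Suppose these properties and $\mathcal E_{aa'}$ hold. We claim that no pair $(j,a)$ is sampled more than $L$ times. Otherwise, consider the first step at which this happens, so that $n_a\le ML$ beforehand. By (12), the task in Lemma B.2 must be task 1. That lemma and (3) give a tool $b\ne a$ with $t_b\ge t_-$ and $t_a\in[t_-,t_+]$. By (9),

$$\big|(\theta_a+v_aW_a(t_a))-(\theta_b+v_bW_b(t_b))\big|\le5C_1u/L\le\varepsilon.$$

On $\mathcal E_{aa'}$, the first bracket is at least $\theta_a+2\varepsilon$ and the second is at most $\theta_a$. This contradiction proves the claim.

It follows that $t_a\le t_+$ at time $N$. By (9), the disjoint events

$$\mathcal B_a=\Big\{\theta_a-\max_{b\ne a}\theta_b\in[\varepsilon,2\varepsilon],\quad v_a\ge\varepsilon^2/C,\quad|\mu_a-\theta_a|\le Cuv_a\Big\},$$

evaluated at time $N$, have total probability at least $1/C$.

On $\mathcal B_a\cap\{S\ne a\}$, the loss is at least $\varepsilon$. To handle $S=a$, condition on $\mathcal F^N$ and on the other tools, so that $\theta_a\sim N(\mu_a,v_a)$. On $\mathcal B_a$, lowering $\theta_a$ by $3\varepsilon$ multiplies this density by at least

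$$\exp\big(-3C\varepsilon u-9\varepsilon^2/(2v_a)\big)\ge1/C.$$

Therefore

$$\mathbb P(\mathcal B_a,\ S=a)\le C\,\mathbb P\Big(S=a,\ \theta_a\le\max_{b\ne a}\theta_b-\varepsilon\Big).$$

Summing over $a$ shows that the loss on task 1 is at least $\varepsilon$ with probability at least $1/C$. Since $\varepsilon$ has order $1/u$, this completes the proof of Theorem 4.3. ∎

## References

Cakmak, S., Gao, S., and Zhou, E. (2022). Contextual ranking and selection with Gaussian processes. arXiv:2201.07782.

Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pages 79–91.

Cramér, H. (1946). *Mathematical Methods of Statistics*. Princeton University Press.

Ding, L., Hong, L. J., Shen, H., and Zhang, X. (2022). Knowledge gradient for selection with covariates: Consistency and computation. *Naval Research Logistics*, 69(3):496–507.

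Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

Frazier, P. I., Powell, W. B., and Dayanik, S. (2008). A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization*, 47(5):2410–2439.

Gong, X.-Y. and Sellke, M. (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Haupt, J., Castro, R. M., and Nowak, R. (2011). Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57(9):6222–6235.

Komiyama, J., Ariu, K., Kato, M., and Qin, C. (2021). Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885.

Landau, H. G. (1953). On dominance relations and the structure of animal societies: III. *Bulletin of Mathematical Biophysics*, 15:143–148.

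Li, Z., Fan, W., and Hong, L. J. (2023). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

Nelson, B. L., Swann, J., Goldsman, D., and Song, W. (2001). Simple procedures for selecting the best simulated system when the number of alternatives is large. *Operations Research*, 49(6):950–963.

Pearce, M. and Branke, J. (2017). Efficient information collection on portfolios. Working paper, University of Warwick.

Sacks, J., Welch, W. J., Mitchell, T. J., and Wynn, H. P. (1989). Design and analysis of computer experiments. *Statistical Science*, 4(4):409–423.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proceedings of the 27th International Conference on Machine Learning*.

Zhong, Y. and Hong, L. J. (2022). Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Operations Research*, 70(1):432–453.
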